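\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\princ}{\textnormal{\textsc{Principal}}}
\newcommand{\opt}{\textnormal{\textsc{Opt}}}
\newcommand{\elig}{\mathsf{elig}}
\newcommand{\free}{\mathsf{free}}
\newcommand{\safe}{\mathsf{safe}}
\newcommand{\greedy}{\mathsf{greedy}}

\begin{document}

\title{Delegating to $k$ Symmetric Strategic Agents Loses $O(1/k)$\\ under Every Matroid Constraint}
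\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A \emph{principal} must choose among stochastic solutions that only $k$ self-interested \emph{agents} can observe, and cannot use payments. Bechtel and Dughmi showed that if the agents are symmetric and a single solution is chosen, then the principal can keep a $1-O(\ln k/k)$ fraction of their first-best expected utility. They asked whether multi-agent delegation can be extended to sets of solutions.

We extend it to every matroid, and we also remove the logarithm. In our model, the agents find solutions for a common set of elements, whose distributions are known and independent across elements. The principal accepts at most one solution per element, subject to a matroid constraint on the elements. For symmetric agents, we give a deterministic mechanism in which truthful reporting is a dominant strategy and yields a $1-10/k$ fraction of the first-best utility, whatever the matroid and its rank. The order $1/k$ of the loss is optimal. Under knapsack constraints, in contrast, no number of symmetric agents guarantees more than $1/2$. Our guarantee is for strategic rather than adversarial agents, and we do not claim that the mechanism runs in polynomial time.
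\end{abstract}

\section{Introduction}

An applicant with two good ideas is their own competitor. If they fear that one idea will crowd out the one they prefer, they may keep it to themselves, even when it is the better idea for the person making the decision. This is the basic cost of delegation: a \emph{principal} who relies on \emph{agents} to find solutions learns only what the agents choose to disclose. In this paper, we ask how quickly that cost disappears as agents are added, when the principal wants to accept many solutions at once.

As an example, take a funding agency with a list of research topics. Each of $k$ laboratories works out what it could accomplish on each topic. The agency will fund at most one project per topic, and its portfolio must respect quotas on fields and subfields. A laboratory may win several grants, and its ranking of its own projects may be quite unlike the agency's. Simply funding the best portfolio on offer invites manipulation. A laboratory whose favorite project misses the cutoff by ten places can rescue it by withdrawing ten better projects, and a larger program gives it more projects to withdraw.

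In general, we let the principal accept any independent set of a matroid. We allow no payments, and we compare the principal's expected utility with the \emph{first-best} utility that they would obtain by observing every solution themselves. The worst-case ratio achieved by the best mechanism is the \emph{delegation gap}. For a single accepted solution and $k$ symmetric agents, Bechtel and Dughmi \cite{BD24} place the gap between $1-O(\ln k/k)$ and $1-\Omega(1/k)$. Their open questions include the tightness of these bounds and the extension to sets of solutions.

\subsection{Overview of Our Model}

In \emph{multi-agent matroid delegation} (Definition~\ref{def:model}), each agent privately observes an \emph{outcome} for each \emph{element} of a matroid. An outcome carries one utility for the principal and another for the agent, and the two may be arbitrarily dependent. Different elements are independent and all distributions are known. The agents send signals, and the principal accepts outcomes of distinct elements that together form an independent set. Only accepted outcomes are verified.

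Some symmetry is needed, since otherwise one agent could hold everything of value. We call an instance \emph{$\alpha$-balanced} (Definition~\ref{def:balanced}) if, given the best value found for an element, no agent has probability more than $\alpha$ of being the one who found it. The \emph{agent-symmetric} and \emph{shuffled} strategic models of \cite{BD24} are both $1/k$-balanced instances on a matroid of rank one.

\subsection{Overview of Our Results}

Our main result (Theorem~\ref{thm:main}) is a deterministic, dominant-strategy incentive compatible mechanism that achieves a $(1-10\alpha)$-approximation under truthful reporting, for every matroid and every $\alpha$-balanced instance. In the agent-symmetric and shuffled models this is $1-10/k$. For strategic agents, it strengthens the guarantee of \cite{BD24} in two ways: rank one is replaced by an arbitrary matroid, with no dependence on its rank or size, and the loss drops from order $\ln k/k$ to order $1/k$.

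Two examples show the limits of this result (Proposition~\ref{prop:upper}). Already in rank one, no mechanism guarantees more than $k/(k+1)$, so the delegation gap over all matroids with $k$ symmetric agents is $1-\Theta(1/k)$. Under a knapsack constraint, no mechanism guarantees more than $1/2$ for any $k$. The benefit of having many agents therefore depends on the structure of the constraint.

Our mechanism offers each agent a menu determined by the reports of the others. We scan values from high to low and maintain a growing flat of the matroid that the agent may not use. This flat contains the elements that other agents have already reported, together with some additional \emph{reserved} rank. A valuable outcome on the menu can be displaced only if it forms a circuit, over this flat, with other outcomes of the same agent. Such circuits can be arbitrarily long and very numerous, so the difficulty is to suppress them while reserving only an $O(1/k)$ fraction of the rank.

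We do so by choosing the flat $F$ to minimize $c^{r(F)}Z(F)$, where $c>1$ is a constant and $Z(F)$ is a weighted count of the independent sets that remain after contracting $F$. The logarithm of $Z$ is a potential that pays for all reserved rank (Lemma~\ref{lem:cost}). At the same time, minimality bounds the total weight of the relevant circuits through any one element by a constant, summed over all lengths and over the entire scan (Lemma~\ref{lem:circuits}).

The result has three limitations. We have not optimized the constant $10$, so the bound is vacuous for $k\le 10$, and in rank one it exceeds that of \cite{BD24} only for very large $k$. Unlike their threshold mechanism, ours is not known to run in polynomial time. Finally, we make no claim about their adversarial model, in which agents choose their signals in order to harm the principal.

\subsection{Related Work}

The economic theory of delegation goes back to Holmstr\"om \cite{Hol}, and the model of project choice to Armstrong and Vickers \cite{AV}. Kleinberg and Kleinberg \cite{KK} introduced the comparison with first-best utility and connected it to prophet inequalities. Hajiaghayi et al.\ \cite{HRS} formulated the multi-agent problem with one accepted outcome, and obtained approximations tending to $1$ under assumptions on the distributions.

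For one agent and sets of outcomes, Bechtel and Dughmi \cite{BD21} obtained a $1/4$-approximation for matroids from online contention resolution schemes \cite{FSZ}. Abdi et al.\ \cite{ABHM1} recently improved this to the optimal $1/2$. For downward-closed constraints, Banihashem et al.\ \cite{BHKS} gave a constant approximation, since improved to $29/70$ \cite{ABHM2}. A related line of work studies agents who can hide items but who value them just as the designer does \cite{CGL,CKKM}. In that setting the greedy algorithm is truthful and optimal for matroids \cite{CGL}, which fails once utilities are misaligned.

The closest work is \cite{BD24}, whose models we generalize. Our menus extend the idea behind their Myerson-type mechanisms, where the winner receives its favorite outcome among those that beat all other agents. Protecting elements by contracting a chain of sets is an idea from \cite{FSZ} that is also central to \cite{ABHM1}. Like the latter, we count outcomes that every maximal choice must contain. In Lemma~\ref{lem:circuits} we count sets by planting them in a random set and then recovering them, in the spirit of \cite{ALWZ,PP}. To our knowledge, choosing the chain by a partition function, and the circuit bound that follows from this choice, are new.

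\section{Model}

Throughout, $M$ is a matroid on a finite set $E$ with rank function $r$ and closure $\cl$. We write $A+g$ and $A-g$ for adding and removing an element, and $w^I=\prod_{g\in I}w(g)$ for a weight vector $w$. The quantity $r(A\mid B)=r(A\cup B)-r(B)$ is nonincreasing in $B$, and $I$ is independent in the contraction $M/B$ exactly when $r(I\mid B)=|I|$. Contracting a flat leaves no loops. Sets $A$ and $B$ are \emph{skew} if $r(A\mid B)=r(A)$. Subsets of skew sets are skew. In a loopless matroid, skew sets are disjoint and every circuit in their union lies within one of them.

\begin{definition}[Multi-Agent Matroid Delegation]\label{def:model}
There are $k$ agents. Agent $i$ privately observes a random outcome $\omega_{i,e}$ for each $e\in E$, worth $x(\omega_{i,e})\ge0$ to the principal and $y(\omega_{i,e})\ge0$ to agent $i$. The tuples $(\omega_{1,e},\dots,\omega_{k,e})$ are independent across $e$, their distributions are common knowledge, and the \emph{values} $X_{i,e}=x(\omega_{i,e})$ have finite means.

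The principal commits to a mechanism, which receives a signal from each agent and selects a set of claimed outcomes. These must belong to distinct elements forming an independent set of $M$. Any selected outcome that its agent did not actually observe is discarded, and the rest are accepted. The principal's utility $\princ$ is the sum of $x$ over accepted outcomes. An agent's utility is the sum of $y$ over its own accepted outcomes.
\end{definition}

Let $X^*_e=\max_i X_{i,e}$. The first-best utility $\opt$ is the maximum of $\sum_{e\in I}X^*_e$ over independent sets $I$. As in \cite{BD24}, the delegation gap of a class of instances is the worst case, over the class, of the best ratio $\E[\princ]/\E[\opt]$ attainable by a mechanism and an equilibrium of it.

To resolve ties, give each element a \emph{priority order} on the agents. The \emph{leader} of $e$ is the agent of highest priority among those with $X_{i,e}=X^*_e$. In all probabilities below, the priority orders are uniformly random and independent of each other and of the outcomes. We will fix them at the very end.

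\begin{definition}[Balanced Instance]\label{def:balanced}
An instance is \emph{$\alpha$-balanced} if, for all $i$ and $e$, we have $\Pr[i\text{ leads }e\mid X^*_e]\le\alpha$ almost surely on the event $X^*_e>0$.
\end{definition}

If each vector $(X_{1,e},\dots,X_{k,e})$ is exchangeable, then the instance is $1/k$-balanced. This covers \emph{agent-symmetric} instances, where the $k$ outcomes of each element are i.i.d. It also covers \emph{shuffled} instances, where each element has one random outcome, given to an independent uniformly random agent, while the other agents get a null outcome with $x=y=0$.

\subsection{Mechanisms}

Fix a finite grid $G\subset(0,\infty)$ and round values down to $G\cup\{0\}$. List the pairs in $E\times G$ as $(e_1,v_1),\dots,(e_n,v_n)$ with $v_1\ge\dots\ge v_n$. The \emph{time} of an outcome of $e$ with rounded value $v>0$ is the index $t$ with $(e_t,v_t)=(e,v)$. If the rounded value is $0$, the time is $\infty$. Outcomes of different elements never share a finite time. Leaders are still determined by the unrounded values.

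Let $T_e$ be the time of the best outcome of $e$. Now fix an agent $i$, whose index we suppress. Let $\tau_e=T_e$ if $i$ leads $e$, and $\tau_e=\infty$ otherwise. Let $\tau'_e$ be the earliest time of an outcome of $e$ held by another agent. Then $T_e=\min(\tau_e,\tau'_e)$, and the pairs $(\tau_e,\tau'_e)$ are independent across elements. For $0\le t\le n$, put
\[
R_t=\{e:\tau_e\le t\},\qquad N_t=\{e:\tau'_e\le t\},\qquad S_t=R_t\cup N_t=\{e:T_e\le t\},
\]
and define the deterministic weights
\[
w_t(e)=\frac{\Pr[\tau_e\le t]}{\Pr[\tau'_e>t]}.
\]
These start at $w_0=0$ and are nondecreasing in $t$. Only the weight of $e_t$ can change at time $t$.

If the denominator is zero, we set $w_t(e)=\infty$ and place $e$ in $N_t$ regardless of the reports. Under truthful reporting this almost surely changes nothing, and it ensures that $w_t$ is always finite outside $N_t$.

\begin{definition}[Reserved Flats]\label{def:flats}
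Let $c=\exp(1/3)$. For a set $B$ and nonnegative weights $w$ that are finite outside $B$, let
\[
Z_w(B)=\sum_{I\text{ independent in }M/B}(c^3w)^I .
\]
The \emph{reserved flats} of agent $i$ are defined by $F_0=\cl(\emptyset)$ and, for $t=1,\dots,n$, by the following rule. Let $F_t^-=\cl(F_{t-1}\cup N_t)$. Then $F_t$ is a flat minimizing $c^{r(F)}Z_{w_t}(F)$ over all flats $F\supseteq F_t^-$, with ties broken in a fixed order.
\end{definition}

Note that $Z_w(B)=Z_w(\cl(B))\ge1$, and that $F_t$ is a function of $N_1,\dots,N_t$. In particular, the principal can compute the reserved flats of an agent from the other agents' reports.

\begin{definition}[Reservation Mechanism]\label{def:mechanism}
Every agent reports an outcome for each element. A set $L$ of potential outcomes of agent $i$, for distinct elements, is \emph{allowed} if each of its outcomes satisfies two conditions:
\begin{enumerate}
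\item It has a finite time $t$, and it would make $i$ the leader of its element $e_t$ against the other agents' reports.
\item We have $e_t\notin\cl(F_{t-1}\cup L_{<t})$, where $L_{<t}$ is the set of elements whose outcomes in $L$ have time less than $t$.
\end{enumerate}
From each agent's report, the principal selects an allowed subset with the largest total $y$. Ties are broken first in favor of larger sets and then in a fixed order.
\end{definition}

\begin{proposition}[Reservation Mechanisms are Feasible and Truthful]\label{prop:truthful}
For every fixed choice of priority orders, the reservation mechanism selects a feasible set on all reports and is dominant-strategy incentive compatible.
\end{proposition}

\begin{proof}
Each element has one leader, so the selected outcomes belong to distinct elements. Order them by time, and consider one selected from agent $i$ at time $t$. The earlier elements selected from other agents lie in $N_{t-1}\subseteq F_{t-1}$, and those selected from $i$ form $L_{<t}$. By the second condition, $e_t$ is not spanned by the earlier selected elements. Hence the selected elements are independent.

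The family of allowed sets of agent $i$ is closed under taking subsets and does not depend on the report of $i$. Whatever $i$ reports, its accepted outcomes therefore form an allowed subset of its true outcomes. By reporting truthfully, it receives its favorite such subset.
\end{proof}

\section{Strategic Agents}

From now on, agents report truthfully. Since $y\ge0$, each agent's accepted set is inclusion-maximal among the allowed subsets of its outcomes. This is the only fact about the agents' utilities that we will use. In this section we identify outcomes that belong to every maximal allowed set.

Fix an agent. For $e\in E$ and $t\ge1$, let $\mathcal Y_t(e)$ be the family of sets $Y\subseteq E\setminus(F_{t-1}\cup\{e,e_t\})$ such that $Y+e+e_t$ is a circuit of $M/F_{t-1}$. We take this family to be empty if $e=e_t$ or if either element lies in $F_{t-1}$.

\begin{definition}[Arrivals]\label{def:arrivals}
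The agent has an \emph{arrival} at time $s$ if $\tau_e=s$, where $e=e_s$. The arrival is
\begin{itemize}
\item \emph{greedy} if $e\notin\cl(S_{s-1})$;
\item \emph{eligible} if $e\notin F_{s-1}$;
\item \emph{free} if $e\notin\cl(F_{s-1}\cup R_{s-1})$;
\item \emph{threatened at time} $t>s$ if $\tau_{e_t}=t$ and some $Y\in\mathcal Y_t(e)$ is contained in $R_{t-1}$;
\item \emph{safe} if it is free and is not threatened at any time $t>s$.
\end{itemize}
\end{definition}

Free arrivals are both greedy and eligible. The greedy arrivals of all agents together are the output of the greedy algorithm, so they form a first-best solution for the rounded values.

\begin{lemma}[Safe Arrivals are Accepted]\label{lem:safe}
The outcome of every safe arrival is accepted.
\end{lemma}

\begin{proof}
Let $e$ have a safe arrival at time $s$, and suppose that the agent's accepted set $L$ omits its outcome. By maximality, adding this outcome violates the second condition of Definition~\ref{def:mechanism} at some time $t$. The conditions at times before $s$ are unchanged, and the condition at time $s$ holds because the arrival is free. So $t>s$, we have $\tau_{e_t}=t$, and
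\[
e_t\in\cl\bigl(F_{t-1}\cup(L_{<t}+e)\bigr)\setminus\cl(F_{t-1}\cup L_{<t}).
\]
Thus $L_{<t}+e+e_t$ contains a circuit of $M/F_{t-1}$ through both $e$ and $e_t$. Since $L_{<t}\subseteq R_{t-1}$, the arrival is threatened at time $t$, a contradiction.
\end{proof}

\section{Stable Flats}

To show that threats are rare, we need to control the families $\mathcal Y_t(e)$. This section concerns only matroids and weights, and it rests on the following property.

\begin{definition}[Stable Flat]
A flat $F$ is \emph{stable} for weights $w$ if $w$ is finite outside $F$ and $Z_w(F\cup A)\ge c^{-r(A\mid F)}Z_w(F)$ for all $A\subseteq E$.
\end{definition}

Comparing $F_t$ with $\cl(F_t\cup A)$ in Definition~\ref{def:flats} shows that $F_t$ is stable for $w_t$. This also holds for $t=0$, where $Z_{w_0}\equiv1$.

Our first lemma converts stability into a statement about random sets. We use Harris's inequality \cite{Har}: if a random subset of a finite set contains each element independently, then any two decreasing events $\mathcal A,\mathcal B$ satisfy $\Pr[\mathcal A\cap\mathcal B]\ge\Pr[\mathcal A]\Pr[\mathcal B]$.

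\begin{lemma}[Skewness Bound]\label{lem:skew}
Let $F$ be stable for $w$. Let $W\subseteq E\setminus F$ contain each element $g$ independently with probability $p(g)$, where $p(g)<1$ and $p(g)\le c\,w(g)$. Then for every $A\subseteq E\setminus F$,
\[
\Pr[A\text{ and }W\text{ are skew in }M/F]\ge c^{-r(A\mid F)}.
\]
\end{lemma}

\begin{proof}
After contracting $F$, we may assume that $F=\emptyset$ and $M$ is loopless. Write $Z=Z_w$, and let $\sigma(A)$ be the probability in question. It is positive because $W$ may be empty.

Fix $A$. Define the \emph{core} of an independent set $I$ to be
\[
D=\{g\in I: g\in\cl(A\cup(I-g))\},
\]
and let $\mathcal D$ be the family of independent sets that equal their own core. Deleting the elements of $I\setminus D$ from $A\cup I$ one by one lowers the rank at each step, so
\begin{equation}\label{eq:core}
r(A\cup I)=r(A\cup D)+|I\setminus D|.
\end{equation}
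For $g\in D$, this gives $r(A\cup(D-g))\ge r(A\cup(I-g))-|I\setminus D|=r(A\cup D)$. Hence every core belongs to $\mathcal D$.

\medskip\noindent\emph{Step 1: the total weight of the cores.}
If $D\in\mathcal D$ and $J$ is independent in $M/(A\cup D)$, then $D\cup J$ is independent and has core $D$. Distinct pairs $(D,J)$ thus give distinct independent sets, and so
\[
\sum_{D\in\mathcal D}(c^3w)^D\,Z(A\cup D)\le Z(\emptyset).
\]
A nonempty $D\in\mathcal D$ has $r(A\cup D)\le r(A)+|D|-1$. Applying stability to each term, including that of $D=\emptyset$, and rearranging, we get
\begin{equation}\label{eq:weight}
\sum_{\emptyset\ne D\in\mathcal D}(c^2w)^D\le\frac{c^{r(A)}-1}{c}.
\end{equation}

\medskip\noindent\emph{Step 2: a recursive inequality for $\sigma$.}
For $D\in\mathcal D$, let $\mathcal E_D$ be the event that $r(A\mid D\cup W)=r(A\mid D)$. This event is decreasing and depends only on $W\setminus D$. If $I$ is a basis of $W$ and $D$ is its core, then $D\subseteq W$, and \eqref{eq:core} shows that $\mathcal E_D$ occurs. A union bound gives
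\[
1\le\sum_{D\in\mathcal D}p^D\Pr[\mathcal E_D].
\]
The event that $D$ is skew to $W$ is also decreasing. If it occurs together with $\mathcal E_D$, then
\[
r(A\cup D\mid W)=r(D\mid W)+r(A\mid D\cup W)=r(D)+r(A\mid D)=r(A\cup D),
\]
so $A\cup D$, and hence $A$, is skew to $W$. Harris's inequality gives $\Pr[\mathcal E_D]\,\sigma(D)\le\sigma(A)$. Therefore
\begin{equation}\label{eq:recursion}
\frac1{\sigma(A)}\le1+\sum_{\emptyset\ne D\in\mathcal D}\frac{p^D}{\sigma(D)}.
\end{equation}

\medskip\noindent\emph{Step 3: continuity.}
For $\theta\in[0,1]$, define $\sigma_\theta$ using the probabilities $\theta p$ in place of $p$. Inequality \eqref{eq:recursion} holds for these probabilities too. Each $\sigma_\theta(A)$ is continuous in $\theta$, and $\sigma_0(A)=1>c^{-r(A)}$ for nonempty $A$. If the lemma fails, then there is a smallest $\theta$ at which some nonempty $A$ has $\sigma_\theta(A)=c^{-r(A)}$. At this $\theta$, every set $D$ still satisfies $\sigma_\theta(D)\ge c^{-|D|}$. Using \eqref{eq:recursion}, then $c\theta p\le c^2w$, and then \eqref{eq:weight}, we obtain
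\[
c^{r(A)}\le1+\sum_{\emptyset\ne D\in\mathcal D}(c\theta p)^D\le1+\frac{c^{r(A)}-1}{c}<c^{r(A)},
\]
a contradiction.
\end{proof}

We can now bound the weight of the circuits through an element along the whole chain. Let
\[
h_t(e)=\sum_{Y\in\mathcal Y_t(e)}w_{t-1}^Y .
\]

\begin{lemma}[Circuit Bound]\label{lem:circuits}
For every realization of the reserved flats and every $e\in E$,
\[
\sum_{t\,:\,e_t\in F_t}h_t(e)\le c .
\]
\end{lemma}

\begin{proof}
Hold the flats fixed. Let $p_t(g)=cw_t(g)/(1+cw_t(g))$, read as $1$ if $w_t(g)=\infty$. Draw auxiliary independent uniform variables $U_g\in(0,1)$, and put $W_t=\{g:U_g\le p_t(g)\}$. The sets $F_t\cup W_t$ increase with $t$.

Take a time $t$ with $e_t\in F_t$ and a set $Y\in\mathcal Y_t(e)$. Write $W=W_{t-1}\setminus F_{t-1}$. Let $\mathcal B_{t,Y}$ be the event that $Y\subseteq W$ and that $W\setminus Y$ is skew to $Y+e$ in $M/F_{t-1}$. In this loopless matroid, $W$ is skew to $Y+e$ exactly when $W\cap Y=\emptyset$ and $W\setminus Y$ is skew to $Y+e$. So Lemma~\ref{lem:skew} gives
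\[
\Pr[\mathcal B_{t,Y}]
=\Pr[W\text{ is skew to }Y+e]\prod_{g\in Y}\frac{p_{t-1}(g)}{1-p_{t-1}(g)}
\ge c^{-|Y|-1}(cw_{t-1})^Y=\frac{w_{t-1}^Y}{c}.
\]
It remains to show that these events are disjoint. We do so by recovering $t$ and $Y$ from the variables $U_g$.

Suppose that $\mathcal B_{t,Y}$ occurs. In $M/F_{t-1}$, the set $Y+e$ is independent and skew to $W\setminus Y$, so $e\notin\cl(F_{t-1}\cup W_{t-1})$. On the other hand, $e$ is spanned by $F_{t-1}\cup(Y+e_t)\subseteq F_t\cup W_t$. Thus $t$ is the first time at which $F_t\cup W_t$ spans $e$.

Next, the circuit $Y+e+e_t$ has the same closure as $Y+e$ in $M/F_{t-1}$, so it too is skew to $W\setminus Y$. It is therefore the only circuit of $M/F_{t-1}$ that contains $e$ and lies in $W+e+e_t$. This determines $Y$.
\end{proof}

\section{Balanced Agents}

We now consider an $\alpha$-balanced instance with $\alpha<1$, and put $\beta=\alpha/(1-\alpha)$. Fix an agent. The event $T_e=t$ is determined by $X^*_e$. On this event, either the agent leads $e$ and $\tau_e=t$, or another agent leads $e$ and $\tau'_e=t$. Balance therefore gives, for every finite $t$,
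\begin{equation}\label{eq:balance}
\Pr[\tau_e=t]\le\alpha\Pr[T_e=t]
\qquad\text{and}\qquad
\Pr[\tau_e=t]\le\beta\Pr[T_e=\tau'_e=t].
\end{equation}

Let $\greedy_s$, $\elig_s$, $\free_s$, and $\safe_s$ be the expected numbers of the agent's arrivals of each kind at times $1,\dots,s$. Our goal is to show that $\safe_s$ is nearly as large as $\greedy_s$. We start with threats.

\begin{lemma}[Threats are Rare]\label{lem:threat}
For every $s$, we have $\safe_s\ge\free_s-c\beta\cdot\elig_s$.
\end{lemma}

\begin{proof}
Fix a time $u\le s$, let $e=e_u$, and let $\mathcal A$ be the event that there is an eligible arrival at time $u$. For $t>u$, condition on $\tau_e=u$ and on $N_1,\dots,N_{t-1}$. This determines $\mathcal A$ and $\mathcal Y_t(e)$. The conditioning restricts each element separately, so the elements remain independent. For $g\notin F_{t-1}+e$, the restriction is just $\tau'_g>t-1$.

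Suppose that $\mathcal Y_t(e)$ is nonempty. Each $Y\in\mathcal Y_t(e)$ lies in $R_{t-1}$ with conditional probability at most $w_{t-1}^Y$, independently of the element $e_t$. By \eqref{eq:balance}, the conditional probability of $\tau_{e_t}=t$ is at most $\beta$ times that of $\tau'_{e_t}=t$. Taking a union bound over $Y$ and then expectations,
\[
\Pr[\mathcal A\text{ and the arrival is threatened at time }t]
\le\beta\,\E\bigl[\ind_{\mathcal A}\cdot h_t(e)\cdot\ind\{\tau'_{e_t}=t\}\bigr].
\]
If $\tau'_{e_t}=t$, then $e_t\in F_t$. By Lemma~\ref{lem:circuits}, the right side sums over $t>u$ to at most $c\beta\Pr[\mathcal A]$. Since free arrivals are eligible, summing over $u\le s$ proves the lemma.
\end{proof}

Next we bound the rank reserved by the mechanism. Let $\gamma_t=r(F_t)-r(F_t^-)$ and $\Gamma_s=\E[\gamma_1+\dots+\gamma_s]$. Put $\kappa=c^3/\ln c=3\exp(1)<8.16$.

\begin{lemma}[Reserved Rank]\label{lem:cost}
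For every $s$, we have $\Gamma_s\le\kappa\cdot\elig_s$.
\end{lemma}

\begin{proof}
Let $\Phi_t=\ln Z_{w_t}(F_t)$, so that $\Phi_0=0$ and $\Phi_t\ge0$. The choice of $F_t$ gives
\begin{equation}\label{eq:potential}
\Phi_t+\gamma_t\ln c\le\ln Z_{w_t}(F_t^-).
\end{equation}
Condition on $N_1,\dots,N_{t-1}$. Let $g=e_t$, and let $a$ be the conditional probability of an eligible arrival at time $t$. We claim that the conditional expectation of $Z_{w_t}(F_t^-)$ is at most $(1+c^3a)Z_{w_{t-1}}(F_{t-1})$.

If $g\in F_{t-1}$, then $Z_{w_t}(F_t^-)=Z_{w_{t-1}}(F_{t-1})$ and the claim is immediate. Otherwise, $a=\Pr[\tau_g=t]/\Pr[\tau'_g\ge t]$, because $\tau_g=t$ implies $\tau'_g\ge t$. Splitting independent sets according to whether they contain $g$, write
\[
Z_{w_{t-1}}(F_{t-1})=P+c^3w_{t-1}(g)\,Q,\qquad\text{where } Q=Z_{w_{t-1}}(F_{t-1}+g)\le P.
\]
With probability $\rho=\Pr[\tau'_g=t\mid\tau'_g\ge t]$, the element $g$ enters $N_t$ and $Z_{w_t}(F_t^-)=Q$. This settles the claim if $\rho=1$. With the remaining probability, $Z_{w_t}(F_t^-)=P+c^3w_t(g)Q$. For $\rho<1$, the definition of the weights gives $(1-\rho)w_t(g)=w_{t-1}(g)+a$. The conditional expectation is then
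\[
\rho Q+(1-\rho)P+c^3\bigl(w_{t-1}(g)+a\bigr)Q\le(1+c^3a)\,Z_{w_{t-1}}(F_{t-1}),
\]
as claimed.

By \eqref{eq:potential} and Jensen's inequality, the conditional expectation of $\Phi_t+\gamma_t\ln c$ is at most $\Phi_{t-1}+c^3a$. Taking expectations and summing over $t\le s$ yields $\Gamma_s\ln c\le c^3\,\elig_s$.
\end{proof}

The rank reserved against an agent may thus be several times the agent's entire share of the solution. It is nevertheless cheap, because most of the elements that it blocks are led by someone else.

\begin{lemma}[Counting Free Arrivals]\label{lem:free}
For every $s$, we have $\greedy_s\le\free_s+\alpha\Gamma_s$ and $\elig_s\le(1+\beta)\,\free_s$.
\end{lemma}

\begin{proof}
Let $K_t=\cl(F_t\cup R_t)=\cl(F_t\cup S_t)$. Fix $t$, let $g=e_t$, and condition on all the sets $R_u$ and $N_u$ with $u<t$. These determine $F_{t-1}$, $S_{t-1}$, and $K_{t-1}$. If $g\in S_{t-1}$, then $\tau_g\ne t$. Otherwise, the only restriction on $g$ is that $T_g\ge t$. In both cases, \eqref{eq:balance} shows that the conditional probability of $\tau_g=t$ is at most $\alpha$ times that of $T_g=t$, and at most $\beta$ times that of $\tau'_g=t$.

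An arrival at time $t$ is greedy but not free exactly when $e_t\in K_{t-1}\setminus\cl(S_{t-1})$. Hence
\[
\greedy_s-\free_s\le\alpha\,\E\bigl[\#\{t\le s: T_{e_t}=t,\ e_t\in K_{t-1}\setminus\cl(S_{t-1})\}\bigr].
\]
Consider $d_t=r(F_t\mid S_t)$, which is nonnegative and starts at $0$. Since $N_t\subseteq S_t$, we have $d_t\le r(F_{t-1}\mid S_t)+\gamma_t$. The term $r(F_{t-1}\mid S_t)$ is always at most $d_{t-1}$, and it equals $d_{t-1}-1$ at each time counted above. So the count is at most $\gamma_1+\dots+\gamma_s$, which proves the first inequality.

An arrival at time $t$ is eligible but not free exactly when $e_t\in K_{t-1}\setminus F_{t-1}$. Hence
\[
\elig_s-\free_s\le\beta\,\E\bigl[\#\{t\le s:\tau'_{e_t}=t,\ e_t\in K_{t-1}\setminus F_{t-1}\}\bigr].
\]
Now consider $d'_t=r(R_t\mid F_t)$, which is also nonnegative and starts at $0$. The quantity $r(R_t\mid F_{t-1})$ equals $d'_{t-1}+1$ if there is a free arrival at time $t$, and equals $d'_{t-1}$ otherwise. We always have $d'_t\le r(R_t\mid F_{t-1})$. At each time counted above, $e_t\in F_t$ and so
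\[
d'_t\le r(R_t\mid F_{t-1}+e_t)=r(R_t\mid F_{t-1})-1.
\]
The count is therefore at most the number of free arrivals up to time $s$, which proves the second inequality.
\end{proof}

Combining the three lemmas gives our main result.

\begin{theorem}[Matroid Lower Bound]\label{thm:main}
For every matroid and every $\alpha$-balanced instance of multi-agent matroid delegation, there is a deterministic, dominant-strategy incentive compatible mechanism under which truthful reporting gives
\[
\E[\princ]\ge(1-10\alpha)\,\E[\opt].
\]
The mechanism can be constructed from the matroid and the distribution of the principal's values alone.
\end{theorem}

\begin{proof}
We may assume that $0<\alpha\le1/10$. Let $\opt_G$ be the first-best utility for the rounded values. By dominated convergence, we can choose the grid so that $\E[\opt_G]\ge(1-\alpha/4)\E[\opt]$.

Fix an agent and a time $s$. Since $\alpha(1+\beta)=\beta$, Lemmas~\ref{lem:cost} and~\ref{lem:free} give $\greedy_s\le(1+\kappa\beta)\,\free_s$. Lemmas~\ref{lem:threat} and~\ref{lem:free} give $\safe_s\ge(1-c\beta(1+\beta))\,\free_s$, and this coefficient is positive. Using $\kappa<8.16$ and $c/(1-\alpha)<1.56$, we have
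\[
\frac{1-c\beta(1+\beta)}{1+\kappa\beta}
=1-\alpha\cdot\frac{\kappa+c/(1-\alpha)}{1+(\kappa-1)\alpha}
\ge1-9.72\,\alpha .
\]
Hence $\safe_s\ge(1-9.72\,\alpha)\,\greedy_s$.

Let $C_s$ be the total number of safe arrivals of all agents up to time $s$. The total number of greedy arrivals up to time $s$ is $r(S_s)$, so $\E[C_s]\ge(1-9.72\,\alpha)\E[r(S_s)]$. Put $v_{n+1}=0$. By summation by parts, the total rounded value $V$ of the safe arrivals and the rounded optimum are
\[
V=\sum_{s=1}^n(v_s-v_{s+1})\,C_s
\qquad\text{and}\qquad
\opt_G=\sum_{s=1}^n(v_s-v_{s+1})\,r(S_s).
\]
It follows that
\[
\E[V]\ge(1-9.72\,\alpha)(1-\alpha/4)\,\E[\opt]\ge(1-10\alpha)\,\E[\opt].
\]

This expectation averages over finitely many choices of priority orders. Fix a choice for which the conditional expectation of $V$ is at least the average, keeping the weights $w_t$ as defined. Neither $V$ nor the weights depend on the agents' utilities. The resulting reservation mechanism is deterministic, it is feasible and truthful by Proposition~\ref{prop:truthful}, and it satisfies $\princ\ge V$ by Lemma~\ref{lem:safe}.
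\end{proof}

\begin{corollary}[Symmetric Lower Bound]\label{cor:symmetric}
For every matroid, agent-symmetric instances and shuffled instances with $k$ strategic agents have delegation gap at least $1-10/k$.
\end{corollary}

We finish by showing that the order of the loss cannot be improved, and that the corollary does not extend to all downward-closed constraints. Both examples are versions of the familiar instance that pits a sure outcome against a long shot, which is also behind the upper bound of $1-1/(2k+1)$ in \cite{BD24}. We argue directly about arbitrary mechanisms.

\begin{proposition}[Upper Bounds]\label{prop:upper}
Fix $k\ge1$, and allow randomized mechanisms and arbitrary Bayes--Nash equilibria. The delegation gap of agent-symmetric instances with $k$ agents is
\begin{enumerate}
\item at most $k/(k+1)$ for matroids of rank one;
\item at most $1/2$ if the matroid in Definition~\ref{def:model} is replaced by a knapsack constraint.
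\end{enumerate}
\end{proposition}

\begin{proof}
Take a knapsack of capacity $1$, with $m$ \emph{routine} elements of size $1/m$ and one \emph{long shot} of size $1$. For $m=1$, this constraint is a matroid of rank one. All outcomes are independent. Each routine outcome succeeds with probability $\delta$, and then has $x=y=1$. Let $b=m\delta$. Each long-shot outcome succeeds with probability $\varepsilon$, and then has $x=b/\varepsilon$ and $y=0$. Unsuccessful outcomes have $x=y=0$. As $\varepsilon\to0$,
\[
\E[\opt]\ge\bigl(1-(1-\varepsilon)^k\bigr)\frac b\varepsilon+(1-\varepsilon)^k\,m\bigl(1-(1-\delta)^k\bigr)
\longrightarrow kb+m\bigl(1-(1-\delta)^k\bigr).
\]

Fix a mechanism, an equilibrium, and an agent. Let $q$ and $q'$ be the agent's expected utility conditional on its long shot failing and succeeding, respectively. These also equal the principal's conditional expected utilities from the agent's routine outcomes. An agent whose long shot succeeds can signal as though it had failed, so $q\le q'$.

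Let $\lambda$ be the probability that the agent's long shot is accepted given that it succeeds, and let $H$ be the number of its routine successes. Accepting the long shot excludes all routine outcomes, so
\[
q'\le(1-\lambda)b+\E[(H-b)^+]\le(1-\lambda)b+\sqrt{b(1-\delta)}.
\]
The agent's long shot contributes $\lambda b$ to the principal in expectation. Summing over agents gives
\[
\E[\princ]\le k\bigl(b+\sqrt{b(1-\delta)}\bigr).
\]

For the first claim, take $m=\delta=1$, so that the two bounds are $k+1$ and $k$. For the second, take $\delta=m^{-1/2}$ and let $m\to\infty$, so that they are $(2-o(1))kb$ and $(1+o(1))kb$.
\end{proof}

\section{Conclusion and Open Questions}

Over all matroids, the delegation gap of agent-symmetric instances with $k$ strategic agents lies between $1-10/k$ and $1-1/(k+1)$. Several questions remain.
\begin{enumerate}
\item What is the exact gap? Is any matroid harder than a matroid of rank one?
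\item Can a loss of $O(1/k)$ be achieved for all matroids in polynomial time, given an independence oracle?
\item Our weights depend on the distribution of values. Can they be replaced by a few samples, or dispensed with, for general matroids?
\item For which other constraints does the gap tend to $1$ as $k$ grows? Bipartite matchings are a natural first case.
\end{enumerate}

\end{document}
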